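# Efficient Estimation of Density-Based Sensitivity Indices, Uniformly in the Number of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of entropy-based, $L^1$ and conditional-moment sensitivity indices from an i.i.d. sample of a group of inputs and of the output of a computer code. Existing efficiency results for the entropy require a regular joint density, which even very simple codes fail to produce. We put the assumptions on the code instead: it is smooth, it is not too flat, and its Hoeffding–Sobol decomposition has bounded order. The number of inputs is arbitrary. We prove that, for every $\kappa>0$, the laws generated by sufficiently smooth codes of this kind have metric entropy $O(\varepsilon^{-\kappa})$. The joint density, which may be unbounded, can therefore be estimated at a rate arbitrarily close to $n^{-1/2}$, and the indices can be estimated efficiently, uniformly in the number of inputs. For the $L^1$ index, efficiency needs a margin condition with any positive exponent. For two-level inputs the metric entropy is $\varepsilon^{-\Theta(1/\log\log(1/\varepsilon))}$ as soon as the order is at least four. The bound on the order cannot be dropped, even for infinitely smooth codes.

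*AMS classification:* 62G05, 62G07, 62G20, 41A46

## 1. Introduction

Global sensitivity analysis measures the influence of some inputs $X$ of a computer code by comparing the law of the output $Y$ with its conditional law given $X$. A comparison of means gives the Sobol indices. A comparison of densities gives the mutual information and the $L^1$ index of Borgonovo (2007), which detect every form of dependence; see Da Veiga (2015). Since runs are expensive and inputs are numerous, one wants estimators that use a single sample and whose accuracy does not depend on the number of inputs.

Da Veiga and Gamboa (2013), following Laurent (1996), built an asymptotically efficient estimator of $\mathbb E\,\psi(\mathbb E(\varphi(Y)|X))$ for scalar $X$. They closed their paper by calling for efficient estimators of indices based on entropy or other norms, and for a general framework. Variance-based and related indices have since been treated by Klein and Rochet (2024), Da Veiga et al. (2023) and Dette and Han (2026). Plischke et al. (2013) give consistent estimators of the $L^1$ index. For the entropy, efficient or minimax estimators are due to Kandasamy et al. (2015), Berrett et al. (2019) and Han et al. (2020).

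These results on the entropy rest on the regularity of the density. In Hölder classes, root-$n$ estimation of integral functionals requires smoothness at least a quarter of the dimension (Birgé and Massart 1995). But a smooth code need not produce a smooth density. The first test function of Da Veiga and Gamboa is $Y=\tau_1+\tau_2^4$. With inputs uniform on $[0,1]$, the density of $(\tau_1,Y)$ is
$$\tfrac14(y-x)^{-3/4}\,\mathbf 1\{0<x<1,\ 0<y-x<1\},\tag{1}$$
which is not even square integrable. In general the singularities lie on an unknown set of critical values. A metamodel could locate them if there were few inputs, but this route is closed when the inputs far outnumber the runs.

We show that efficient estimation is nevertheless possible, under the usual structural hypothesis of the field that interactions have bounded order (Caflisch et al. 1997; Rabitz and Aliş 1999). The codes we allow involve arbitrarily many unknown smooth functions. The central result is that the *laws* they generate form an almost finite-dimensional set.

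The closest earlier work concerns polynomials. Daskalakis et al. (2015) learn sums of Bernoulli variables at a nearly parametric rate, whatever their number. Kane (2017) gives a dimension-free structure theorem for Gaussian polynomials, and Chen et al. (2022) study the learning of polynomial images of Gaussian vectors. Random substitutions are used to reduce the number of variables of a polynomial by Ghazi et al. (2018) in Gaussian space and by Chattopadhyay et al. (2024) over $\mathbb F_2$. We borrow this idea. In our setting, one substitution leaves a number of variables that is polynomial in the inverse accuracy, which is too many. The new step is to regard a substitution as a Hilbert–Schmidt operator, to apply another substitution to the random coefficients produced by the first, and to iterate. We also use digit expansions of smooth functions, as in Dick (2008), and the passage from weak distances to total variation of Nourdin and Poly (2013) and Bogachev et al. (2018).

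Section 2 recalls the indices. Section 3 gives the assumptions, the entropy bounds and the efficiency theorem. Section 4 contains examples and a lower bound for codes with interactions of high order. The proofs are in the appendix.

## 2. Global sensitivity analysis

Let $Y=\Phi(\tau)$, where $\tau$ is uniform on $[0,1]^l$. Independent inputs with smooth positive densities on compact intervals reduce to this case, their quantile functions being absorbed in the unknown code. A function of $\tau$ has **order at most $r$** if it is a sum of functions of at most $r$ coordinates each. Equivalently, all its Sobol interaction indices of order greater than $r$ vanish.

Let $X$ be a group of inputs. The output may be a vector. We observe $n$ independent copies of $Z=(X,Y)\in\mathbb R^d$, with density $f$ and marginals $f_X,f_Y$. We consider
$$T_1(f)=\int f\log\frac f{f_Xf_Y},\qquad T_2(f)=\frac12\int|f-f_Xf_Y|,\qquad T_3(f)=\int\psi(m_f)f_X,$$
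where $m_f(x)=\mathbb E_f(\varphi(Y)|X=x)$. Here $\varphi$ is bounded and measurable, and $\psi'$ is $\alpha$-Hölder, for some $\alpha\in(0,1]$, on a compact interval containing the range of $\varphi$. Thus $T_1$ is the entropy index, $T_2$ is Borgonovo's index, and $T_3$ is the functional of Da Veiga and Gamboa, who assume $\psi\in C^3$.

For a density $g$, put $A_g=\{g>g_Xg_Y\}$ and
$$\begin{aligned}
\ell_1(g,x,y)&=\log\frac{g(x,y)}{g_X(x)g_Y(y)},\\
\ell_2(g,x,y)&=\mathbf 1_{A_g}(x,y)-\int\mathbf 1_{A_g}(x,\cdot)g_Y-\int\mathbf 1_{A_g}(\cdot,y)g_X+\int_{A_g}g_Xg_Y,\\
\ell_3(g,x,y)&=\psi(m_g(x))+\psi'(m_g(x))\,(\varphi(y)-m_g(x)).
\end{aligned}$$
In each case $T_i(f)=\mathbb E_f\,\ell_i(f,Z)$. We write $\sigma_i^2(f)=\operatorname{Var}_f\ell_i(f,Z)$.

## 3. Model frame and method

Let $\|F\|_{H^s}^2=\sum_{|\nu|\le s}\|\partial^\nu F\|_2^2$ be the usual Sobolev norm on $[0,1]^l$. Fix integers $r,k,s$ and numbers $B\ge1$, $a\in(0,1]$. We assume the following.

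- **A1.** $Z=\Psi(F(\tau))$, where $F:[0,1]^l\to\mathbb R^k$ has order at most $r$.
- **A2.** $\|F\|_{H^s}\le B$, $|\Psi(0)|\le B$, and the partial derivatives of $\Psi$ of orders $1,\dots,s$ are bounded by $B$.
- **A3.** The smallest eigenvalue $\lambda$ of $DZ\,DZ^{\top}$ satisfies $\mathbb P(\lambda\le t)\le Bt^a$ for all $t>0$.

The integer $l$ and the functions $F$ and $\Psi$ are unknown. The basic case is $\Psi=\mathrm{id}$ and $F=(X,\Phi)$. The link $\Psi$ brings in multi-index and multiplicative models.

Assumption A3 is a quantitative way of saying that $Z$ has a density. If $Y$ is scalar and $\nabla'\Phi$ is the gradient in the inputs other than $X$, then $\lambda\ge|\nabla'\Phi|^2/(1+4|\nabla\Phi|^2)$. So it is enough that $\mathbb P(|\nabla'\Phi|\le t)$ decay like some power of $t$.

We also allow the sample to have been reweighted. Let $\mathcal M=\mathcal M(r,k,a,s,B)$ be the set of probability densities $f=wf^0$, where $f^0$ is the density of a vector satisfying A1–A3 for **some** $l$, and $w\ge0$ has derivatives of orders $0,\dots,s$ bounded by $B$. An ordinary Monte Carlo sample has $w=1$. The weights make the model locally nonparametric, so that efficiency has the same meaning as in Da Veiga and Gamboa (2013).

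### 3.1. Metric entropy of the set of laws

Let $\mathcal N(\varepsilon,\mathcal P)$ be the covering number of a set of laws for the bounded Lipschitz distance $\sup\{\int\phi\,d(\mu-\nu):|\phi|\le1,\ \mathrm{Lip}(\phi)\le1\}$.

**Theorem 3.1.** *For every $r$ and $\kappa>0$ there is an integer $s_0(r,\kappa)$ with the following property. Let $\mathcal P$ be the set of laws of $F(\tau)$, where $l$ is arbitrary and $F:[0,1]^l\to\mathbb R^k$ has order at most $r$ and $\|F\|_{H^{s_0}}\le B$. Then*
$$\log\mathcal N(\varepsilon,\mathcal P)\le C(r,\kappa,k,B)\,\varepsilon^{-\kappa},\qquad0<\varepsilon<1 .$$

For inputs with finitely many levels the same argument gives an explicit exponent, and its order is optimal. In particular, the entropy is not polylogarithmic.

**Theorem 3.2.** *Let $\mathcal D$ be the set of laws of $F(x)$, where $l$ is arbitrary, $x$ is uniform on $\{1,\dots,q\}^l$, and $F$ is $\mathbb R^k$-valued, of order at most $r$, with $\|F\|_2\le1$. For small enough $\varepsilon$,*
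$$\log\mathcal N(\varepsilon,\mathcal D)\le\varepsilon^{-C(r)/\log\log(1/\varepsilon)}.$$
*If $q=2$ and $r\ge4$, then also $\log\mathcal N(\varepsilon,\mathcal D)\ge\varepsilon^{-c/\log\log(1/\varepsilon)}$, with an absolute $c>0$.*

### 3.2. The preliminary estimator

List as $\mathcal M_1,\mathcal M_2,\dots$ the classes for which $B$ and $1/a$ are integers. For each $\nu\le n$, choose a smallest set of densities $\mathcal G_\nu$ that is an $n^{-5}$-net of $\mathcal M_\nu$ in $L^1$, and skip $\nu$ if there is no finite net. Give each $g\in\mathcal G_\nu$ the weight $\varpi(g)=2^{-\nu}/|\mathcal G_\nu|$. As in Barron and Cover (1991), let $\tilde f_n$ maximize $\varpi(g)^2\prod_{j\le n}g(Z_j)$ over these candidates. Set
$$\hat f_n=(1-1/n)\tilde f_n+f_*/n,$$
where $f_*$ is the product of $d$ standard Cauchy densities (take $\tilde f_n=f_*$ if there is no candidate). This estimator uses no knowledge of $l,r,k,a,s$ or $B$. Write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

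**Theorem 3.3.** *For every $\kappa>0$ there is $s_1(\kappa,r,k,d,a)$ such that, for all $s\ge s_1$ and all $B$,*
$$\sup_{f\in\mathcal M}\mathbb P_f\big(h(f,\hat f_n)>Cn^{-1/2+\kappa}\big)\le Cn^{-4},$$
*where $C$ does not depend on $n$.*

Every index that is Lipschitz in total variation, such as $T_2$, is thus estimated by plug-in at rate $n^{-1/2+\kappa}$.

### 3.3. Main Theorem

Compute $\hat f$ from the first $n_1=\lceil n/\log n\rceil$ observations, put $n_2=n-n_1$, and define
$$\widehat T_{i,n}=\frac1{n_2}\sum_{j>n_1}\ell_i(\hat f,Z_j).$$
The preliminary estimator is accurate enough that no quadratic correction is needed. Since the absolute value is not differentiable at zero, the index $T_2$ requires a margin condition. Its exponent $\alpha$ may be arbitrarily small.

- **A4.** $\int f_Xf_Y\,\mathbf 1\{|f-f_Xf_Y|\le tf_Xf_Y\}\le Bt^\alpha$ for $0<t\le1$.

**Theorem 3.4.** *There is $s_2(r,k,d,a,\alpha)$ such that the following holds for all $s\ge s_2$ and all $B$. Let $i\in\{1,2,3\}$, and let $f$ range over $\mathcal M$, subject to A4 when $i=2$. Then*
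$$\sup_f\ n\,\mathbb E_f\Big(\widehat T_{i,n}-\frac1{n_2}\sum_{j>n_1}\ell_i(f,Z_j)\Big)^2\longrightarrow0.\tag{2}$$
*Consequently*
$$\sup_f\Big|\,n\,\mathbb E_f\big(\widehat T_{i,n}-T_i(f)\big)^2-\sigma_i^2(f)\Big|\longrightarrow0,$$
*and the bounded Lipschitz distance between the law of $\sqrt n(\widehat T_{i,n}-T_i(f))$ and $N(0,\sigma_i^2(f))$ tends to zero uniformly in $f$.*

The supremum includes all values of $l$, so the number of inputs may grow with $n$ at any speed. The variance is optimal in the following sense. For $b\in C_c^\infty(\mathbb R^d)$ put $f_{n,b}=f\cdot(1+n^{-1/2}(b-\mathbb E_fb))$. For large $n$ this density belongs to $\mathcal M(r,k,a,s,2B)$.

**Theorem 3.5.** *Let $f$ be as in Theorem 3.4. For every sequence of estimators $\widetilde T_n$,*
$$\sup_I\ \liminf_{n\to\infty}\ \max_{b\in I}\ n\,\mathbb E_{f_{n,b}}\big(\widetilde T_n-T_i(f_{n,b})\big)^2\ge\sigma_i^2(f),$$
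*where $I$ ranges over the finite subsets of $C_c^\infty(\mathbb R^d)$. Equality holds for $\widehat T_{i,n}$.*

## 4. Application to some families of codes

### 4.1. Analytical functions

Let $\Phi$ be real analytic near $[0,1]^l$, with $l$ fixed, and take $r=l$. If $\det(DZ\,DZ^\top)$ vanishes identically, then $Z$ has no density, by Sard's theorem. Otherwise the classical sublevel estimate for a nonzero analytic function gives A3. So one and the same estimator of the entropy index is efficient for every analytic code for which $(X,Y)$ has a density. This includes (1).

For an example with many inputs, take
$$Y=\tau_1+\tau_2^4+\sum_{|u|\le r,\ 2\notin u}c_u\Phi_u(\tau_u),\qquad\sum_uc_u^2\le1,$$
where the $\Phi_u$ are bounded in $C^s$ and have mean zero in each variable. Assumption A2 holds uniformly in $l$. Assumption A3 follows from $|\nabla'\Phi|\ge4\tau_2^3$ when $X=\tau_1$. No sparsity or decay of the coefficients is required, and the $\Phi_u$ may have flat parts.

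### 4.2. Interactions of high order

Smoothness of the code cannot replace the bound on the order.

**Theorem 4.1.** *For every $\gamma>0$ there are $a,c>0$ and constants $B_1,B_2,\dots$ with the following property. For all large $n$ there is a family of scalar codes with $O(\log n)$ inputs, for which $F=Z=(\tau_1,Y)$ satisfies A3 with constants $a,B_1$ and $\|F\|_{H^s}\le B_s$ for every $s$, and on which*
$$\inf_{\widetilde T_n}\ \sup_f\ \mathbb P_f\big(|\widetilde T_n-T_i(f)|\ge cn^{-\gamma}\big)\ge\tfrac13,\qquad i=1,2 .$$

## 5. Discussion and conclusions

For smooth codes with interactions of bounded order, neither the number of inputs nor the singularities of the density prevent efficient estimation. One preliminary estimator serves for all three indices.

The results have three limits. The preliminary estimator is an exhaustive search, so a fast algorithm remains to be found. The smoothness $s_0$ given by the proof is doubly exponential in $1/\kappa$, and we do not know the smallest sufficient value. Finally, efficiency refers to the experiment in which only $(X,Y)$ is recorded and the model is locally nonparametric. Knowledge of the law of $X$, or a record of a few other dominant inputs, can lower the variance.

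## Appendix A. Proofs of Theorems

Throughout, $L=\log(1/\varepsilon)$ and $\mathbb T=\mathbb R/\mathbb Z$. No constant depends on the number of inputs.

### A.1. A general covering bound

We start with the random substitution. Let $x=(x_j)$ be a finite family of independent uniform *letters* in $\mathbb Z_q$. Let $M_j=(y_j,b_j)$ be independent and uniform on $\mathbb Z_q\times\{1,\dots,D\}$. For $u\in\mathbb Z_q^D$ put
$$x_j(M,u)=y_j+u_{b_j}.$$
For each $u$, the vector $x(M,u)$ has the law of $x$. We write $\mathbb E_u$ for the average over $u$.

**Lemma A.1.** *Let $\phi(x)\in[0,1]$ have mean $\mu\ge e^{-\Lambda}$, and let $D\ge10^6q^4\Lambda^2$. As a function of $M$, the average $\mathbb E_u\phi(x(M,u))$ has mean $\mu$ and variance at most $\mu^2/64$.*

*Proof.* Let $(\xi,\xi')$ have uniform marginals on $\mathbb Z_q$, and suppose that its density with respect to the uniform law is everywhere within $\rho<1$ of $1$. For $f,g\ge0$ of mean one,
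$$\mathbb Ef(\xi)g(\xi')\le1+\rho\|f-1\|_1\|g-1\|_1 .$$
With $p=1/(1-\rho)$, the inequalities of Jensen and Pinsker give
$$\log\|f\|_p\ge\rho\,\mathbb Ef\log f\ge\tfrac\rho2\|f-1\|_1^2 .$$
Hence $\mathbb Ef(\xi)g(\xi')\le\|f\|_p\|g\|_p$ for all $f,g\ge0$. Applied one coordinate at a time, this inequality extends to any number of independent pairs.

Fix $u,u'$ and let $\pi$ be the empirical law of the coordinates of $u'-u$. The pairs $(x_j(M,u),x_j(M,u'))$ are independent and have density $q\pi(\xi'-\xi)$. With $\rho=\|q\pi-1\|_\infty$ we obtain
$$\mathbb E_M\,\phi(x(M,u))\,\phi(x(M,u'))\le\mu^{2-2\rho}\le\mu^2e^{2\Lambda\rho}.$$
This bound is trivially true when $\rho\ge1$. For independent uniform $u,u'$, Hoeffding's inequality gives $\mathbb P(\rho>t)\le2qe^{-2Dt^2/q^2}$. Therefore
$$\mathbb Ee^{2\Lambda\rho}-1\le4q\Lambda\int_0^\infty e^{2\Lambda t-2Dt^2/q^2}dt\le\frac1{64}.\qquad\square$$

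Fix $J\ge1$ and positive integers $g_i\le p_i$ for $1\le i\le J+1$. Suppose the letters are partitioned into nested blocks: a block of level $0$ is a letter, and a block of level $i$ is a union of $g_i$ blocks of level $i-1$. A function has **type $(p,g)$** if, for some such partitions, it is a finite sum of terms each of which depends, for every $i$, on at most $p_i$ blocks of level $i-1$.

**Proposition A.2.** *Let $\mathcal P$ be the set of laws of the $\mathbb R^k$-valued functions $F$ of type $(p,g)$ with $\|F\|_2\le B$, the number of letters being arbitrary. Let $\varepsilon<1/8$ and $W=\max(q,4kL)$. Then*
$$\log\mathcal N(CJ\varepsilon,\mathcal P)\le CL\,\varepsilon^{-2/J}+CJ\,W^{2c_0^{J+1}p_1\cdots p_{J+1}},$$
*where $c_0\ge2$ is absolute and $C=C(k,B)$.*

*Proof.* **Step 1: iterated substitutions.** We construct functions $G_i$ with values in $\mathbb T^{m_i}$, and grids $\mathcal V_i=(R_i^{-1}\mathbb Z/\mathbb Z)^{m_i}$. Put $\Lambda_i=\log(|\mathcal V_i|/\varepsilon)$. The function $G_i$ will depend on independent uniform letters in $\mathbb Z_{q_i}$, one for each block of level $i$. It will be a sum of terms involving the same blocks of level $i$ as the terms of $F$.

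Start with $G_0=\varepsilon F/4\bmod1$, $m_0=k$, $q_0=q$ and $R_0=\lceil\varepsilon^{-2}\rceil$.

Given $G_{i-1}$, write each of its terms as $\gamma(x_{j_1},\dots,x_{j_p})$ with $p=p_i$, repeating an index if necessary. Apply the substitution with $D_i=\lceil10^6q_{i-1}^4\Lambda_{i-1}^2\rceil$. For $\beta\in\{1,\dots,D_i\}^p$ and $z\in\mathbb Z_{q_{i-1}}^p$, define
$$G_i(M)[\beta,z]=\sum_{\text{terms}}\mathbf 1\{(b_{j_1},\dots,b_{j_p})=\beta\}\ \gamma(y_{j_1}+z_1,\dots,y_{j_p}+z_p).$$
This table is a point of $\mathbb T^{m_i}$, with $m_i=m_{i-1}(q_{i-1}D_i)^{p_i}$. For a table $c$ put $\mathrm{ev}_u(c)=\sum_\beta c[\beta,(u_{\beta_1},\dots,u_{\beta_p})]$. Then
$$\mathrm{ev}_u(G_i(M))=G_{i-1}(x(M,u)).\tag{3}$$
Each term of $G_i$ depends only on $M_{j_1},\dots,M_{j_p}$. Merge the $g_i$ variables $M_j$ in each block of level $i$ into a single letter, so that $q_i=(q_{i-1}D_i)^{g_i}$. Then $G_i$ has the required form. Finally, put $R_i=\lceil4m_iR_{i-1}e^{\Lambda_{i-1}}\rceil$.

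None of the integers $m_i,q_i,D_i,R_i$ depends on $F$. The numbers $W_i=\max(q_i,\Lambda_i)$ are increasing and satisfy
$$W_0\le W,\qquad W_i\le W_{i-1}^{c_0p_i}.\tag{4}$$

**Step 2: discretization.** Given $c\in\mathbb T^{m_i}$, draw a point of $\mathcal V_i$ as follows. With probability $\varepsilon$, draw it uniformly. Otherwise round each coordinate $t$ to $\lfloor R_it+U\rfloor/R_i$, using independent uniform variables $U\in[0,1)$. Let $\phi_i(c,v)$ be the probability of obtaining $v$. It is $R_i$-Lipschitz in $c$ for the $\ell^1$ distance.

Let $V_i$ be the point drawn from $c=G_i$, and let $\mu_i$ be its law, so that $\mu_i(v)\ge e^{-\Lambda_i}$. Define
$$P_i(c,v)=\mathbb E_u\,\phi_{i-1}(\mathrm{ev}_u(c),v),\qquad c\in\mathbb T^{m_i},\ v\in\mathcal V_{i-1}.$$
These Markov kernels **do not depend on $F$**. By (3) and Lemma A.1,
$$\mathbb EP_i(G_i,v)=\mu_{i-1}(v),\qquad\operatorname{Var}P_i(G_i,v)\le\mu_{i-1}(v)^2/64.\tag{5}$$
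The map $\mathrm{ev}_u$ is a contraction for $\ell^1$. So, if $c$ and $c'$ differ by at most $1/R_i$ in each coordinate,
$$|P_i(c,v)-P_i(c',v)|\le R_{i-1}m_i/R_i\le e^{-\Lambda_{i-1}}/4.\tag{6}$$
Summing over $v$ and allowing for the uniform draw gives
$$\mathbb E\sum_v|P_i(V_i,v)-P_i(G_i,v)|\le3\varepsilon.\tag{7}$$

**Step 3: a coarse classification.** Take $n_i$ independent copies of $G_i$, where $n_i$ is the smallest odd integer exceeding $8\Lambda_{i-1}$. By (5), each copy satisfies $|P_i(G_i,v)-\mu_{i-1}(v)|\le\mu_{i-1}(v)/4$ with probability at least $3/4$. The median over the copies violates this inequality with probability at most $e^{-n_i/8}<1/|\mathcal V_{i-1}|$. Some realization therefore works for every $v$. After rounding it and using (6), we obtain $c_1,\dots,c_{n_i}\in\mathcal V_i$ such that
$$\tfrac12\mu_{i-1}(v)\le\operatorname*{median}_{t\le n_i}P_i(c_t,v)\le\tfrac32\mu_{i-1}(v)\qquad\text{for all }v\in\mathcal V_{i-1}.$$
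For each $F$, choose such lists for $i=1,\dots,J+1$, and classify the functions according to their lists. There are at most $\exp(CJW_{J+1}^2)$ classes. If two functions in the same class have laws $(\mu_i)$ and $(\nu_i)$, then
$$\mu_i\le3\nu_i,\qquad0\le i\le J.\tag{8}$$

**Step 4: linear approximation within a class.** Fix one function in the class, with laws $(\nu_i)$. Using its own variables $G_i,V_i$, define
$$Q_i(v',v)=\mathbb E\big(P_i(G_i,v)\,\big|\,V_i=v'\big).$$
This is a Markov kernel, and (7) gives $\sum_{v',v}\nu_i(v')|P_i-Q_i|(v',v)\le3\varepsilon$.

Let $(\mu_i)$ belong to any function in the class. By (5) and (7), $\|\mu_{i-1}-\mu_iP_i\|_1\le3\varepsilon$. By (8), $\|\mu_iP_i-\mu_iQ_i\|_1\le9\varepsilon$. Markov kernels contract $\ell^1$, so
$$\|\mu_0-\mu_JQ_J\cdots Q_1\|_1\le12J\varepsilon.\tag{9}$$

Define $K_i:L^2(\nu_i)\to L^2(\nu_{i-1})$ by $K_i\chi=((\chi\nu_i)Q_i)/\nu_{i-1}$. It is a contraction. By Jensen's inequality and (5), its squared Hilbert–Schmidt norm is
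$$\sum_{v',v}\frac{\nu_i(v')Q_i(v',v)^2}{\nu_{i-1}(v)}\le\sum_v\frac{\mathbb EP_i(G_i,v)^2}{\nu_{i-1}(v)}\le2 .$$
Let $K=K_1\cdots K_J$, and let $s_j$ denote singular values in decreasing order. Horn's inequality for products of singular values, followed by the arithmetic-geometric mean inequality, gives
$$s_N(K)^N\le\prod_{i\le J}\prod_{j\le N}s_j(K_i)\le(2/N)^{NJ/2}.$$
Thus $s_N(K)\le\varepsilon$ for $N=\lceil2\varepsilon^{-2/J}\rceil$.

The density of $\mu_JQ_J\cdots Q_1$ with respect to $\nu_0$ is $K(\mu_J/\nu_J)$, and $\mu_J/\nu_J\le3$. This density is therefore within $3\varepsilon$, in $L^2(\nu_0)$, of a fixed ball of radius $3$ and dimension at most $N$. Together with (9), this covers the laws $\mu_0$ of the class by $(7/\varepsilon)^N$ balls of $\ell^1$-radius $(12J+4)\varepsilon$.

**Step 5: conclusion.** Lift $V_0$ to $[-\frac12,\frac12)^k$ and multiply it by $4/\varepsilon$. Outside an event of probability at most $\varepsilon+B^2\varepsilon^2$, the result is within $4\varepsilon$ of $F$ in every coordinate. The covering of the laws $\mu_0$ thus yields a covering of $\mathcal P$ of radius $CJ\varepsilon$. Its size is bounded by Steps 3 and 4 and by (4). $\square$

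### A.2. Proof of Theorem 3.1

Choose an integer $J>4/\kappa$. Let $s_0=2^{2^N}$ with $N\ge J+1$, and put $t_i=s_0^{2^{-i}}$ for $0\le i\le J+1$. Take $N$ so large that
$$4(2c_0r)^{J+1}/t_{J+1}\le\kappa.\tag{10}$$
Let $q=\lceil\varepsilon^{-1/s_0}\rceil$, and expand $x\in[0,1]$ as $\sum_{j\ge0}x_jq^{-j-1}$. Under the uniform law the digits are independent uniform letters. Call a set of positions *admissible* if its sum is less than $s_0$. Let $\Pi$ be the orthogonal projection of $L^2[0,1]$ onto the span of the functions that depend on an admissible set of digits. We claim that
$$\|g-\Pi g\|_2^2\le C\varepsilon^2\sum_{i=1}^{s_0}\|g^{(i)}\|_2^2.\tag{11}$$

Expand $g$ to order $s_0-1$ at $x_0/q$. The remainder has $L^2$ norm at most $q^{-s_0}\|g^{(s_0)}\|_2$. The coefficients depend only on $x_0$. By the one-dimensional Sobolev inequality, the squares of those of positive order are bounded by a constant times the sum in (11). Now write $x-x_0/q=\sum_{j\ge1}\xi_j$, where $\xi_j=x_jq^{-j-1}\le q^{-j}$, and expand its powers. A product $\xi_{j_1}\cdots\xi_{j_i}$ with $j_1+\dots+j_i<s_0$, multiplied by a function of $x_0$, depends on an admissible set. The other products sum to at most $\sum_{m\ge s_0}m^iq^{-m}\le Cq^{-s_0}$. This proves (11).

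Let $\Pi_j$ act on the $j$th input, and put $\bar F=\Pi_1\cdots\Pi_lF$. These orthogonal projections commute, so $\|\bar F\|_2\le B$ and
$$\|F-\bar F\|_2^2\le\sum_j\|F-\Pi_jF\|_2^2\le C\varepsilon^2\|F\|_{H^{s_0}}^2 .$$
Since $\Pi$ fixes the constants, $\bar F$ is a sum of terms that involve at most $r$ inputs, and an admissible set of digits in each.

Split the first $s_0$ digits of each input into $t_i$ consecutive blocks of length $s_0/t_i$, numbered from $0$. These are the blocks of level $i$, and $g_i=t_{i-1}/t_i=t_i$. The blocks of level $i-1$ met by an admissible set carry distinct numbers whose sum is less than $t_{i-1}$. There are therefore at most $2\sqrt{t_{i-1}}=2t_i$ of them. So $\bar F$ has type $(p,g)$ with $p_i=2rt_i$, and
$$p_1\cdots p_{J+1}=(2r)^{J+1}s_0/t_{J+1}.$$
For small $\varepsilon$ we have $W\le\varepsilon^{-2/s_0}$. Proposition A.2 and (10) then give $\log\mathcal N(C\varepsilon,\mathcal P)\le C\varepsilon^{-\kappa}$. Rescaling $\varepsilon$ finishes the proof. $\square$

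### A.3. Proof of Theorem 3.2

**Upper bound.** Apply Proposition A.2 with $g_i=1$, $p_i=r$, and the largest $J$ such that $(c_0r)^{J+1}\le\sqrt L$. The first term is at most $\exp(C(r)L/\log L)$. The second is $\exp(O(\sqrt L\log L))$, which is smaller. The factor $CJ$ in the radius only changes the constant.

**Lower bound.** Code the two levels as $\pm1$. Let $K\ge2$ be a power of two, and consider the complete binary tree with $K$ leaves. To leaf $j$ attach the vector $y_j=(1,b_j)$, where $b_j$ is an input. To an internal node $e$ with $n_e$ leaves below it, attach a vector $y_e$ of $N_e=2^{n_e}$ new inputs, and one further input $\varsigma_e$. If $e',e''$ are its children, put
$$U_e=N_e^{-1/2}\langle y_e,y_{e'}\otimes y_{e''}\rangle .$$
The entries of $y_{e'}\otimes y_{e''}$ are signs. Integration over $y_e$ therefore gives
$$\mathbb E(y_e\sin U_e\mid y_{e'},y_{e''})=c_e\,y_{e'}\otimes y_{e''},\qquad c_e=\sin(N_e^{-1/2})\cos^{N_e-1}(N_e^{-1/2})\ge\tfrac14N_e^{-1/2}.$$
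Let $o$ be the root and $N=2^K$. Working down from the root, we get
$$\mathbb E\Big(y_o\prod_e\sin U_e\ \Big|\ b\Big)=\zeta\bigotimes_{j\le K}(1,b_j),\qquad\zeta=\prod_ec_e\ge4^{-K}2^{-(K\log_2K)/2}.\tag{12}$$

Index the coordinates of $\mathbb R^N$ by the subsets $S$ of the leaves. Put $\delta=\zeta N^{-1/2}/2$, and take one more input $\varsigma_0$. For $g\in\{\pm N^{-1/2}\}^N$ define
$$P_g=\sum_e\varsigma_eU_e+\delta\,\varsigma_0\langle g,y_o\rangle .$$
This function has order at most $4$, and $\|P_g\|_2\le K$. Let $\varsigma$ be the product of the $K$ signs $\varsigma_0,\varsigma_e$. Average over these signs, and then use $|\sin t-t|\le|t|^3/6$ and (12). This yields
$$\Big|\,\mathbb E\Big(\mathrm i^{-K}\varsigma\,e^{\mathrm iP_g}\prod_{j\in S}b_j\Big)-\delta\zeta g_S\Big|\le\delta^3,\qquad\delta\zeta g_S=\pm2\delta^2.\tag{13}$$

Let $\beta_1,\dots,\beta_{2K}$ list the $b_j$ and the $K$ signs. Set
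$$F_g=\sum_{j\le2K}3^{-j}\beta_j+\eta P_g,\qquad\eta=9^{-K}\delta/(8K).$$
Then $\|F_g\|_2\le1$. The values of the first sum are at least $2\cdot9^{-K}$ apart, and $\mathbb P(|\eta P_g|>9^{-K}/2)\le\delta^2/16$. Outside this event, the real part of the integrand in (13) equals $\phi_S(F_g)$, where $\phi_S$ does not depend on $g$, is bounded by $1$ and is $1/\eta$-Lipschitz. If $g_S\ne g'_S$, it follows that $|\mathbb E\phi_S(F_g)-\mathbb E\phi_S(F_{g'})|\ge\delta^2$.

We have found $2^{2^K}$ laws at mutual distance at least $\eta\delta^2\ge e^{-CK\log K}$. Taking $K$ to be a small multiple of $L/\log L$ gives the claim. $\square$

### A.4. Proof of Theorem 3.3

**Lemma A.3.** *Under A1 and A2 with $s\ge r+1$, we have $\|F\|_p+\|Z\|_p\le C_p$ for all finite $p$, and $\|Z\|_{H^2}\le C$.*

*Proof.* Let $G=\sum_{|u|\le r}G_u$ be a scalar Hoeffding decomposition, and put $\partial_u=\prod_{j\in u}\partial_j$. Since $G_u$ has mean zero in each variable, and $\partial_uG_u$ is an average of $\partial_uG$,
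$$\|G_u\|_\infty\le\|\partial_uG_u\|_1\le\|\partial_uG\|_2 .$$
For $p\ge2$, martingale differences satisfy $\|\sum\xi_j\|_p^2\le(p-1)\sum\|\xi_j\|_p^2$ (Rio 2009). Group the $G_u$ by the largest element of $u$ and iterate. This gives $\|G\|_p^2\le C\sum_{|u|\le r}\|\partial_uG\|_2^2$. Apply this bound to the coordinates of $F$. Apply it also to those of $\partial_jF$, to get $\||\nabla F|\|_4^2\le\sum_j\|\partial_jF\|_4^2\le C$. The chain rule gives the rest. $\square$

**Lemma A.4.** *Assume A1–A3 with $s\ge r+1$. Let $\mu$ be the law of $Z$, and put $\mu_t=\mu*N(0,t^2I)$ and $\theta=a/6$. Then $\|\mu-\mu_t\|_{TV}\le Ct^\theta$ for $t\le1$.*

*Proof.* Put $\omega_j=\tau_j(1-\tau_j)$, $\Omega=\operatorname{diag}(\omega_j)$, $A=DZ\,\Omega^{1/2}$ and $\Gamma=AA^\top$. Let $\lambda'$ be the smallest eigenvalue of $\Gamma$. For $\delta>0$,
$$\lambda'\ge\delta\Big(\lambda-\sum_j\mathbf 1\{\omega_j<\delta\}|\partial_jZ|^2\Big).$$
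By the one-dimensional Sobolev inequality, the sum has expectation at most $C\delta\|Z\|_{H^2}^2$. Hence $\mathbb P(\lambda'\le\delta^{3/2})\le C\delta^{a/2}$, and
$$\mathbb E\frac\sigma{\sigma+\lambda'}\le C\sigma^{a/3},\qquad0<\sigma\le1.\tag{14}$$

Suppose first that $Z$ is smooth. Let $\mathcal L_j=\partial_j\omega_j\partial_j$ and $\mathcal L=\sum_j\mathcal L_j$. For $j\ne j'$ we have $\mathbb E\langle\mathcal L_jZ,\mathcal L_{j'}Z\rangle=\mathbb E\,\omega_j\omega_{j'}|\partial_j\partial_{j'}Z|^2$. Therefore $\|\mathcal LZ\|_2\le C\|Z\|_{H^2}$.

Let $e$ be a unit vector, $N=(\Gamma+\sigma I)^{-1}$ and $\beta=Ne$, so that $e=\Gamma\beta+\sigma\beta$. Integration by parts gives
$$\mathbb E\,\partial_e\phi(Z)=-\mathbb E\,\phi(Z)\Big(\langle\beta,\mathcal LZ\rangle+\sum_j\omega_j\langle\partial_j\beta,\partial_jZ\rangle\Big)+\sigma\,\mathbb E\langle\nabla\phi(Z),\beta\rangle .$$
Here $\partial_j\beta=-N(\partial_j\Gamma)Ne$, and
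$$\partial_j\Gamma=(\partial_jDZ)\Omega^{1/2}A^\top+A\,\Omega^{1/2}(\partial_jDZ)^\top+\omega_j'\,\partial_jZ\,\partial_jZ^\top .$$
The operator norms satisfy $\|N\|\le1/\sigma$ and $\|NA\|\le\sigma^{-1/2}$, and $\omega_j^{1/2}\partial_jZ$ is a column of $A$. Thus $\omega_j|\partial_j\beta|\le2\sigma^{-3/2}(|\partial_jDZ|+|\partial_jZ|)$. For smooth $\phi$ with $|\phi|\le1$ and $|\nabla\phi|\le\Lambda$, we conclude that
$$|\mathbb E\,\partial_e\phi(Z)|\le C\sigma^{-3/2}+\Lambda\,\mathbb E\frac\sigma{\sigma+\lambda'}.$$
This inequality extends to $Z\in H^2$ by approximation. For $\Lambda\ge1$, take $\sigma=\Lambda^{-1/2}$. By (14) the right-hand side is at most $C\Lambda^{1-\theta}$.

Now let $\phi$ be continuous with $|\phi|\le1$, and put $\phi_v=\phi*N(0,vI)$. Then $|\partial_i\phi_v|\le v^{-1/2}$ and $|\nabla\partial_i\phi_v|\le C/v$. The heat equation and the preceding bound give $|\frac d{dv}\mathbb E\phi_v(Z)|\le Cv^{-1+\theta/2}$. Integrate over $0<v<t^2$. $\square$

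**Tails.** By Lemma A.4, $\mu$ has a density $f^0$. The density of $\mu_t$ is at most $Ct^{-d}$. Choosing $t$ so that this equals $u/2$ gives $\int_{f^0>u}f^0\le Cu^{-\theta/d}$ for large $u$. Combine this with Lemma A.3 and $w\le B$. For some $\theta'>0$ we obtain
$$\sup_{f\in\mathcal M}\mathbb E_f(f/f_*)^{\theta'}\le C.\tag{15}$$
By Jensen's inequality, the same bound holds for the marginals.

**Entropy in $L^1$.** Fix $c>0$. By Lemma A.3, $F$ and $Z$ lie in centred cubes of side $\varepsilon^{-c}$ with probability $1-O(\varepsilon)$. On these cubes the admissible functions $\Psi$ and $w$ have sup-norm $\varepsilon$-entropy at most $C\varepsilon^{-(k+d)(c+1/s)}$ (Kolmogorov and Tikhomirov 1959). The maps $\Psi$ are uniformly Lipschitz. So, by Theorem 3.1, the laws of $Z$ have bounded Lipschitz entropy with an exponent as small as we like, provided $s$ is large.

If two of these laws are at distance $\delta$, Lemma A.4 bounds their total variation distance by $C(t^\theta+\delta/t)$, and hence by $C\delta^{\theta/(1+\theta)}$. Finally we cover the weights $w$. For any $\kappa'>0$, and for $s$ larger than a threshold that does not involve $B$, the $L^1$ entropy of $\mathcal M$ is therefore at most $C\varepsilon^{-\kappa'}$.

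**The estimator.** We may assume that $\mathcal M=\mathcal M_\nu$ and $n\ge\nu$. Take $\kappa'=\kappa/5$, and choose $g^*\in\mathcal G_\nu$ within $n^{-5}$ of $f$. Then $\log(1/\varpi(g^*))\le Cn^\kappa$. Replacing the sampling density by $g^*$ changes probabilities by at most $n^{-4}$. Under $g^*$, Markov's inequality for the square root of the likelihood ratio gives
$$\mathbb P\big(h(\tilde f_n,g^*)>t\big)\le\sum_g\frac{\varpi(g)}{\varpi(g^*)}e^{-nt^2/2}\le\exp(Cn^\kappa-nt^2/2).$$
Take $t=n^{-1/2+\kappa}$. It remains to note that $h^2(f,g^*)\le n^{-5}$ and $h^2(\hat f_n,\tilde f_n)\le2/n$. $\square$

### A.5. Proof of Theorem 3.4

Condition on $g=\hat f$, and put $h=\max(h(f,g),n^{-1/2})$. Let $b$ and $v$ be the mean and the second moment, under $f$, of $\ell_i(g,Z)-\ell_i(f,Z)$. The conditional mean square in (2) is at most $b^2+v/n_2$. We show that, for some $c=c(\alpha)\in(0,1]$,
$$|b|\le Ch^{1+c}\log^2n,\qquad v\le Ch^c\log^2n.\tag{16}$$
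Then (2) follows from Theorem 3.3, with $\kappa$ so small that $(1+c)(1-2\kappa)>1$.

**The entropy index.** On $\{f>0\}$ put $\xi=\log(f/g)$. We have
$$\mathbb E_f\xi=\mathbb E_f(\xi+e^{-\xi}-1)+\int_{f=0}g,\qquad h^2(f,g)=\mathbb E_f(1-e^{-\xi/2})^2+\int_{f=0}g .$$
For every real $\xi$,
$$\xi^2+(\xi+e^{-\xi}-1)\le C(1+\xi_+)^2(1-e^{-\xi/2})^2 .$$
Since $g\ge f_*/n$, we have $\xi\le\log n+\log(f/f_*)$. By (15), the event $\{\xi>C'\log n\}$ contributes $O(n^{-2})$ when $C'$ is large. Hence $|\mathbb E_f\xi|+\mathbb E_f\xi^2\le Ch^2\log^2n$. The same holds for the two marginals, because marginalization does not increase the Hellinger distance. The difference $\ell_1(g)-\ell_1(f)$ is a signed sum of these three logarithms, so (16) holds.

**The $L^1$ index.** Put $\pi_f=f_Xf_Y$ and $\pi_g=g_Xg_Y$, and let $E$ be the symmetric difference of $A_f$ and $A_g$. Direct expansion gives
$$b=-\int_E|f-\pi_f|+\int_{A_g}(f_X-g_X)(f_Y-g_Y),\qquad v\le Ch+C\int_E(f+\pi_f).$$
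The second term of $b$ is $O(h^2)$. On $E$,
$$|\sqrt f-\sqrt{\pi_f}|\le\Delta:=|\sqrt f-\sqrt g|+|\sqrt{\pi_f}-\sqrt{\pi_g}|,$$
and $\int\Delta^2\le Ch^2$. Let $t\le1$. Where $|f-\pi_f|>t\pi_f$, we have $\sqrt f+\sqrt{\pi_f}\le C|\sqrt f-\sqrt{\pi_f}|/t$. On the rest of $E$ we use A4. This gives
$$\int_E|f-\pi_f|\le C(t^{1+\alpha}+h^2/t),\qquad\int_E(f+\pi_f)\le C(t^\alpha+h^2/t^2).$$
The choice $t=\min(1,h^{2/(2+\alpha)})$ proves (16) with $c=\alpha/(2+\alpha)$. Note that A4 was used only for $t\ge n^{-1/2}$.

**The conditional moment.** Put $\Delta(x)^2=\int(\sqrt f-\sqrt g)^2dy$. We have $f_X(m_f-m_g)=\int(\varphi-m_g)(f-g)\,dy$, and the same identity with $f$ and $g$ exchanged. By Cauchy–Schwarz,
$$(f_X+g_X)|m_f-m_g|\le C\Delta\sqrt{f_X+g_X}.$$
Therefore $\int f_X(m_f-m_g)^2\le Ch^2$. Since $\psi'$ is $\alpha$-Hölder, Taylor's formula gives $|b|\le Ch^{1+\alpha}$ and $v\le Ch^{2\alpha}$.

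**Conclusion.** The functions $\ell_2(f)$ and $\ell_3(f)$ are uniformly bounded. The function $\ell_1(f)$ is a signed sum of $\log(f/f_*)$ and its two marginal analogues. These have uniformly exponential tails, by (15) and $\mathbb E_f(f_*/f)\le1$. So the third moments of $\ell_i(f,Z)$ are uniformly bounded. The remaining assertions follow from (2), $n_2/n\to1$ and Lyapunov's theorem. $\square$

### A.6. Proof of Theorem 3.5

Put $\bar b=b-\mathbb E_fb$ and $f_t=(1+t\bar b)f$. The scores $\bar b$ form a dense linear subspace of the centred functions in $L^2(f)$. We claim that
$$T_i(f_t)=T_i(f)+t\,\mathbb E_f\big(\ell_i(f,Z)\,\bar b(Z)\big)+o(t).$$
For $i=1$, the difference $T_1(f_t)-\int\ell_1(f)f_t$ is a signed sum of three Kullback–Leibler divergences, each $O(t^2)$. For $i=3$, the computation in Section A.5 bounds the corresponding difference by $Ch(f,f_t)^{1+\alpha}=O(|t|^{1+\alpha})$. For $i=2$, the set $\{f=\pi_f\}$ is null for $f+\pi_f$ by A4, and we differentiate $\int(f_t-\pi_{f_t})_+$ by dominated convergence.

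Thus $\ell_i(f)-T_i(f)$ is the efficient influence function. The local asymptotic minimax theorem (van der Vaart 1998, Theorem 25.21) states that, for a linear tangent set, the local quadratic risk of any estimator is asymptotically at least the variance of this function. This is the lower bound.

For equality, apply Theorem 3.4 along $f_{n,b}$, and note that $\sigma_i^2(f_{n,b})\to\sigma_i^2(f)$. When $i=2$, the ratio $f_{n,b}/\pi_{f_{n,b}}$ equals $(f/\pi_f)(1+O(n^{-1/2}))$. So A4 holds with a larger constant for $t\ge n^{-1/2}$, which is all that the proof requires. $\square$

### A.7. Proof of Theorem 4.1

**The codes.** Fix $\eta\in(0,1/4)$ and put $m=\lceil5\log n\rceil$. The inputs are $X,U,\xi_1,\dots,\xi_m$. Let $\chi$ be smooth and nondecreasing, equal to $0$ below $(1-\eta)/2$ and to $1$ above $(1+\eta)/2$. Let $\zeta$ be smooth, $[0,1]$-valued and symmetric about $1/2$, equal to $0$ within distance $\eta/2$ of $1/2$ and to $1$ beyond distance $\eta$. Put
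$$A=\sum_j2^{-j}\chi(\xi_j),\qquad\Xi=\prod_j\zeta(\xi_j),\qquad b=(\mathbf 1\{\xi_j>1/2\})_{j\le m}.$$
Let $v(x,u)=\frac12\sin(2\pi x)\sin(2\pi u)$. For $|t|\le1$, let $Q(t,x,\cdot)$ be the quantile function of the density $1+tv(x,\cdot)$ on $[0,1]$. For a family $\sigma=(\sigma_b)$ that consists of signs or is identically zero, define
$$Y=A+2^{-m}Q(\sigma_b\Xi,X,U).$$

This code is smooth, because $\Xi$ vanishes near the points where $b$ jumps. The second term has at most $(m+2)^i$ partial derivatives of order $i$, each bounded by $C_i2^{-m}$. So all Sobolev norms, and the supremum of the gradient, are bounded uniformly in $m$ and $\sigma$.

The events $\{\chi'(\xi_j)\ge1\}$ are independent and have a probability $\eta'>0$. On the $j$th event $\Xi$ vanishes locally, so $|\nabla'Y|\ge2^{-j}$. Hence $\mathbb P(|\nabla'Y|<2^{-j})\le(1-\eta')^j$ for $j\le m$. Moreover $\partial_UY\ge2^{-m-1}$ everywhere. This proves A3, uniformly in $m$.

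**The densities.** When $\Xi\ne0$, we have $A=y_b:=\sum_j2^{-j}b_j$. Thus, for $y\in I_b=[y_b,y_b+2^{-m})$,
$$f_\sigma(x,y)=f_0(y)+\sigma_b\,\bar\Xi\,v(x,2^my),\qquad\bar\Xi=\mathbb E\,\Xi\ge(1-2\eta)^m,$$
where $f_0$ is the density of $A+2^{-m}U$. Both indices vanish when $\sigma=0$. For every family of signs, $T_2(f_\sigma)=\bar\Xi\|v\|_1/2$, and $T_1(f_\sigma)\ge2T_2(f_\sigma)^2$ by Pinsker's inequality. If $\eta$ is small enough, both are at least $2cn^{-\gamma}$.

**Indistinguishability.** Draw the signs independently and uniformly. The mixture of the product densities equals the null product density whenever the $n$ outputs fall in distinct intervals $I_b$. To bound the probability of a collision, condition on the set of indices $j$ with $|\xi_j-1/2|<\eta/2$ and on the values of these $\xi_j$. The other $\chi(\xi_j)$ are independent fair bits, and at most three of their configurations are compatible with $Y\in I_b$. Hence
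$$\mathbb P(Y\in I_b)\le3\big((1+\eta)/2\big)^m\le3(5/8)^m .$$
The total variation distance between the mixture and the null is therefore at most $3n^2(5/8)^m$, which tends to zero. Le Cam's two-hypothesis argument completes the proof. $\square$
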